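# When redundancy hurts: analysis versus synthesis with the same frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad, Milanfar and Rubinstein observed that, with the same shift-redundant tight frame, $\ell^1$ MAP-analysis denoises better as the redundancy grows while $\ell^1$ MAP-synthesis gets worse. They left the cause open. We identify a mechanism and prove that it changes convergence rates: the shifts of one atom can span a large face of the synthesis polytope, along which noise is not penalized.

Consider $N$ samples and the periodic undecimated Daubechies frame with $M$ vanishing moments and a fixed coarsest level. MAP-analysis attains the minimax rate $N^{-2s/(2s+1)}$, up to logarithms, on the Hölder classes with $1/2<s\le M$. MAP-synthesis is limited by an exponent $s_M$ that measures the Fourier decay of the atoms, and $s_M<M$ for $M\ge2$. If the frame has non-constant scaling atoms, the squared error of optimally tuned MAP-synthesis on a non-zero constant is $N^{-2s_M/(2s_M+1)+o(1)}$, against $O(\log N/N)$ for MAP-analysis. For $M\ge2$ it then loses a power of $N$ on every smooth signal of sufficiently large mean. For $M=2,3,4$ such a loss also occurs, on some smooth signals, without those atoms. For $M\le3$ we determine its exact worst-case exponent on all the classes above. Finally, for constant images in the low-noise limit, we prove the observed ordering for the overlapped DCT.

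## 1. Introduction

The simplest inverse problem is denoising. An unknown signal $X$ in an $N$-dimensional Euclidean space is observed as

$$Y=X+\sigma g,$$

where $g$ is a standard Gaussian vector. A classical remedy penalizes the $\ell^1$ norm of the coefficients in an orthonormal basis, such as a wavelet or block DCT basis. The outcome depends on where the basis places its grid, so it is common to use many shifts of the basis together [2, 3].

### 1.1. MAP-analysis and MAP-synthesis

Let $U_1,\dots,U_R$ be orthonormal bases. They can be combined into a penalty in two ways:

$$F_A(x)=\frac1R\sum_i\|U_i^Tx\|_1,\qquad F_S(x)=\min\Big\{\sum_i\|\gamma_i\|_1:\ x=\sum_iU_i\gamma_i\Big\}.$$

The MAP-analysis estimate $X_A(\lambda)$ and the MAP-synthesis estimate $X_S(\lambda)$ minimize

$$\tfrac12\|Y-x\|^2+\lambda F(x)$$

with $F=F_A$ and $F=F_S$, respectively. Up to the scaling of $\lambda$, these are the estimators of [1] for the tight frame $\Omega=R^{-1/2}[U_1,\dots,U_R]^T$ and the dictionary $D=\Omega^+$. The second is basis pursuit denoising [2]. For $R=1$ both are soft thresholding.

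### 1.2. Analysis versus synthesis with the same frame

Elad, Milanfar and Rubinstein [1] compared the two estimators on images, using overlapping $8\times8$ DCT blocks. More overlap improved MAP-analysis and degraded MAP-synthesis, which fell behind even the single basis. They suggested two possible causes, unstable sparse representations and an overly descriptive dictionary. Related findings have since been reported for undecimated wavelets [4], learned priors [5] and convolutional sparse coding [6]. The experiments of [6] attribute the loss to variance.

Recovery theory has largely treated each formulation on the signals that suit it [7–9]. The Lasso is known to have slow prediction rates for specially constructed designs [10, 11]. Total variation denoising can also be slow on piecewise constant signals [12], already on a chain, where the analysis and synthesis forms agree. We know of no earlier result that separates the rates of the two estimators for one standard frame on the classical smoothness classes.

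### 1.3. This paper's contribution

We prove such a separation for undecimated Daubechies wavelets. Write

$$\rho(s)=\frac{2s}{2s+1}.$$

MAP-analysis keeps the guarantees of a single basis, and so reaches the exponent $\rho(s)$ up to $s=M$. MAP-synthesis is governed by

$$s_M=\sup\{s:\ \hat\varphi\in L^{1/s}(\mathbb R)\},\tag{1}$$

where $\varphi$ is the scaling function. For the Haar wavelet $s_1=1$. We also have $1.5\le s_2<1.56$ and $s_M\le M/2+O(\log M)$. The main squared-error rates are as follows, where $j_0$ is the coarsest level.

| Signals | One basis, or MAP-analysis | MAP-synthesis, best $\lambda$ |
|---|---|---|
| non-zero constant; $j_0\ge1$ | $O(\log N/N)$ | $N^{-\rho(s_M)+o(1)}$ |
| smooth with large mean; $j_0\ge1$, $M\ge2$ | at most $N^{-\rho(M)+o(1)}$ | at least $N^{-\rho(M)+c_M}$, $c_M>0$ |
| Hölder class, $\frac12<s\le M\le3$; any $j_0$ | $N^{-\rho(s)+o(1)}$ | $N^{-\rho(\min\{s,s_M\})+o(1)}$ |

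Thus adding shifted atoms to a near-minimax dictionary can destroy its optimality. This gives a precise form to the second explanation offered in [1].

Section 2 treats MAP-analysis and the low-noise limit, where the mechanism is easiest to see. Section 3 proves the wavelet results, and section 4 concludes. Supporting claims are proved in the appendices.

## 2. MAP-analysis and the low-noise case

For either estimator, let $h$ be the error and $r$ the residual. The estimate is $X+h$, and optimality means

$$r=\sigma g-h\in\lambda\,\partial F(X+h).\tag{2}$$

### 2.1. A bound that ignores redundancy

The following inequality is of the type introduced for one basis in [13].

**Theorem 1** (MAP-analysis: no cost for redundancy). *Let $c_{ik}$ be the coefficients of $X$ in $U_i$, and let $\lambda=\sigma\sqrt{2\log N}$. For every $R$,*

$$\mathbb E\|X_A(\lambda)-X\|^2\le\sigma^2+\frac1R\sum_{i,k}\min\{\sigma^2+\lambda^2,\ 4\lambda|c_{ik}|\}.$$

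**Proof.** The subgradient inequality in (2) gives

$$\|h\|^2\le2\sigma\langle g,h\rangle-2\lambda\big(F_A(X+h)-F_A(X)\big)-\|h\|^2.$$

The right side is an average over the bases of sums over coordinates. Each term has the form

$$2za-2\lambda(|c+a|-|c|)-a^2,\qquad z\sim\mathcal N(0,\sigma^2).$$

Since $|c+a|-|c|\ge a\operatorname{sign}c$, this is at most $(z-\lambda\operatorname{sign}c)^2$. Since $|c+a|-|c|\ge|a|-2|c|$, it is also at most $4\lambda|c|+(|z|-\lambda)_+^2$. Take expectations and use $\mathbb E(|z|-\lambda)_+^2\le\sigma^2e^{-\lambda^2/2\sigma^2}=\sigma^2/N$. □

### 2.2. Averages and intersections

Both penalties are polyhedral. Hence there is $c_X>0$ with $\partial F(X+h)\subseteq\partial F(X)$ whenever $\|h\|<c_X$. With (2) and the monotonicity of $\partial F$, this gives

$$\min\{c_X,\operatorname{dist}(\sigma g,\lambda\partial F(X))\}\le\|h\|\le\operatorname{dist}(\sigma g,\lambda\partial F(X)).\tag{3}$$

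For $\lambda=\sigma\tau$ and $\sigma\to0$, we recover the known formula [14]

$$\sigma^{-2}\,\mathbb E\|h\|^2\longrightarrow e(\tau):=\mathbb E\operatorname{dist}(g,\tau\partial F(X))^2.$$

Consider periodic $n\times n$ images and $B\times B$ DCT blocks, with $B\mid n$. For $k\mid B$, take the $(B/k)^2$ block bases whose grids are offset by multiples of $k$. All coefficients, including the DC coefficients, are penalized. Denote the two limits by $e_A^k$ and $e_S^k$.

**Theorem 2** (overlapped DCT: opposite monotonicity). *Let $X$ be a positive constant image, and let $k'\mid k\mid B$. For every $\tau$,*

$$e_A^{k'}\le e_A^k\le e_A^B=e_S^B\le e_S^k\le e_S^{k'},\qquad e_S^k\ge\Big(\frac{n-B}k+1\Big)^2.$$

**Proof.** Let $C_i$ be the subdifferential of $\|U_i^Tx\|_1$ at $X$. It consists of the images whose DC coefficients in $U_i$ equal $1$ and whose other coefficients lie in $[-1,1]$. The constant image $1/B$ belongs to every $C_i$, so by duality $F_S(X)=\|U_i^TX\|_1$ for every $i$. Therefore

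$$\partial F_A(X)=\frac1R\sum_iC_i,\qquad\partial F_S(X)=\bigcap_iC_i.$$

Adding bases shrinks the intersection, which proves the synthesis inequalities. The family with step $k'$ is a disjoint union of translates of the family with step $k$. The squared distance to an average of sets is at most the average of the squared distances, which proves the analysis inequalities.

Finally, all points of $\bigcap_iC_i$ have the same projection on the span of the DC atoms, so $e_S^k$ is at least the dimension of that span. In one dimension, these atoms are the shifts of a box of $B/k$ cells on a cycle of $n/k$ cells. Their circulant matrix has $B/k-1$ zero eigenvalues, so its rank is $(n-B)/k+1$. In two dimensions the rank is squared. □

The experiment in [1] has $n=128$ and $B=8$. For these sizes,

$$e_A^k(1.8)\le256(1+1.8^2)+16128\,\mathbb E(|g_1|-1.8)_+^2<1420.$$

In contrast, $e_S^2\ge3721$ and $e_S^1\ge14641$ for every $\tau$. The noisy input has the value $16384$. At full overlap and low noise, MAP-synthesis thus retains at least 89% of the noise energy.

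No choice of filters or weights removes this effect.

**Theorem 3** (convolutional dictionaries: a universal obstruction). *Let a spanning dictionary consist of all cyclic shifts of finitely many filters, of arbitrary norms, each supported in a $B\times B$ window. Let $Z$ be any $n\times n$ image. For $X=Z+c\mathbf 1$ with $c$ large enough, $\ell^1$ MAP-synthesis has $e(\tau)\ge(n-B+1)^2$ for all $\tau$.*

**Proof.** Choose a filter $d$ maximizing $|\langle d,\mathbf 1\rangle|$, with its sign fixed so that $\langle d,\mathbf 1\rangle>0$. The image $\mathbf 1$ is a uniform positive combination of the shifts of $d$. The dual vector $\mathbf 1/\langle d,\mathbf 1\rangle$ shows that this representation is optimal. So every element of $\partial F_S(\mathbf 1)$ has inner product $1$ with every shift of $d$.

The $(n-B+1)^2$ shifts that do not wrap around are linearly independent, because a product of non-zero polynomials is non-zero. For large $c$ we have $\partial F_S(X)=\partial F_S(\mathbf 1+Z/c)\subseteq\partial F_S(\mathbf 1)$, and we conclude as in theorem 2. □

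By (3), letting an oracle choose $\lambda$ after seeing the noise lowers these two dimension bounds by at most one.

## 3. The undecimated wavelet case

The preceding results fix the dimension and let the noise vanish. We now keep the noise per sample fixed and let $N$ grow. The face is then thin in most directions, and its widths matter as well as its dimension.

### 3.1. Setting

Let $\varphi,\psi$ be a Daubechies scaling function and wavelet with $M\ge1$ vanishing moments [15]. Any choice of phase is allowed, so symlets are included. With $y=\sin^2(\theta/2)$, the low-pass filter satisfies

$$|m_0(\theta)|^2=(1-y)^MP(y),\qquad P(y)=\sum_{k<M}\binom{M-1+k}{k}y^k.$$

Let $\varphi_j,\psi_j$ be the periodized unit-norm functions at level $j$ on $\mathbb T=\mathbb R/\mathbb Z$. Put $N=2^J$ and $\mathbb G=N^{-1}\mathbb Z/\mathbb Z$. The signal space $V_J$ is spanned by the shifts of $\varphi_J$ by $\mathbb G$, and $P_J$ is the orthogonal projection onto it. We take

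$$X=P_Jf,\qquad\sigma=N^{-1/2}.$$

This amounts to observing $N$ local averages of $f$ in noise of unit variance.

Fix a coarsest level $j_0\ge0$. The bases $U_i$ are the $N$ shifts of the orthonormal wavelet basis of $V_J$ that starts at level $j_0$. Write $d_{j_0-1}=\varphi_{j_0}$, and $d_l=\psi_l$ for $j_0\le l<J$. The atoms are $d_{l,t}=d_l(\cdot-t)$, $t\in\mathbb G$. When $j_0=0$, the only scaling atom is the constant.

We identify $x\in V_J$ with the function $t\mapsto\sqrt N\langle x,\varphi_J(\cdot-t)\rangle$ on $\mathbb G$. This is an isometry for the uniform probability measure, whose averages we denote by $\operatorname{av}_t$. The refinement equation gives the discrete Fourier coefficients, for $|k|\le N/2$:

$$|\hat d_l(k)|=2^{-l/2}\frac{|\hat\psi(2\pi k2^{-l})|}{|\hat\varphi(2\pi k/N)|},\qquad|\hat d_{j_0-1}(k)|=2^{-j_0/2}\frac{|\hat\varphi(2\pi k2^{-j_0})|}{|\hat\varphi(2\pi k/N)|}.\tag{4}$$

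The denominators lie in $[(2/\pi)^M,1]$. Constants $c,C$ never depend on $N$ or $\lambda$. The class $\mathcal H^s$ is the unit ball of the periodic Hölder space $C^{q,s-q}$, where $q=\lceil s\rceil-1$.

Set $p(\theta)=P(\sin^2(\theta/2))^{1/2}\ge1$, and define

$$G(\xi)=\prod_{i\ge1}p(2^{-i}\xi),\qquad W(\xi)=(1+|\xi|)^{-M}G(\xi).$$

The function $W$ is an envelope for $\hat\varphi$, since

$$|\hat\varphi(\xi)|=\Big|\frac{\sin(\xi/2)}{\xi/2}\Big|^MG(\xi).\tag{5}$$

**Claim 1** (the exponent $s_M$).

*(a) $W(\xi)\le C/(1+|\xi|)$, and $W(\xi+\eta)\le C(1+|\eta|)^CW(\xi)$. Also $W\in L^{1/s}$ for $s<s_M$.*

*(b) For $s>s_M$ and every $n$, at least $n$ positive integers $k$ satisfy $W(2\pi k)\ge c_sn^{-s}$.*

*(c) $1\le s_M\le\min\{(3M+1)/4,\ M/2+1+\frac14\log_2M\}$, and $1.5\le s_2<1.56$.*

*(d) If $M\le4$, then $\xi^2W(\xi)$ does not tend to zero at infinity.*

The proof is given in appendix A. We shall also use

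$$s_M^+=\max\{s_M,\ \tfrac54(s_M-\tfrac12)\}.$$

By (c), $s_M^+=s_M$ for $M\le3$, and $s_M^+<M$ for all $M\ge2$.

### 3.2. A geometrical viewpoint

A family of atoms lies in one face of the synthesis polytope if some vector has correlation $1$ with each of them, and at most $1$ in modulus with all atoms. We describe two such faces, each spanned by shifts $d_t=d(\cdot-t)$ of a single atom $d$.

**Scaling atoms.** Suppose $j_0\ge1$. Put $b=2^{j_0}$ and $d=\varphi_{j_0}$. The constant $u_0=\sqrt b$ has correlation $1$ with every $d_t$, and $0$ with every wavelet atom. For $f\in C^\infty(\mathbb T)$, define

$$\mu(t)=\sqrt b\sum_{k=0\ \text{or}\ b\nmid k}\frac{\hat f(k)}{\hat\varphi(2\pi k/b)}e^{2\pi ikt}.\tag{6}$$

By (5), $|\hat\varphi(2\pi k/b)|\ge(2/(\pi|k|))^M$ for $b\nmid k$, so $\mu$ is smooth. We have $f=d*\mu+f_0$, where $f_0$ has mean zero and period $1/b$. Let $\Pi$ be the orthogonal projection onto such functions.

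**Wavelet atoms.** Suppose $j_0=0$ and $M\le4$. Put $b=2$, $d=\psi_0$, $f_0=0$ and $\Pi=0$. Here the face exists because the wavelet is rough.

**Claim 2** (a face spanned by wavelets). *If $j_0=0$ and $M\le4$, there are $a\in(0,1/8)$ and $u_0\in L^2(\mathbb T)$ such that $\langle u_0,d_t\rangle=1$ for $|t|\le a$, and $|\langle u_0,d_{l,t}\rangle|\le1$ for all levels $l$ and all $t\in\mathbb T$.*

The proof is given in appendix B.

**Definition 1.** *For $j_0\ge1$, a smooth $f$ is a* plateau signal *if the function (6) is non-negative and not identically zero. For $j_0=0$ and $M\le4$, a plateau signal is a function $d*\mu$, where $\mu\ge0$ is smooth, non-zero and supported in $[-a,a]$.*

All plateau signals are in $C^\infty$. For any $j_0\ge1$, every smooth function becomes one when a large enough constant is added. Moreover, $\mu/\sqrt b\to f$ uniformly as $j_0\to\infty$, by dominated convergence in (6). So *every strictly positive smooth signal* is a plateau signal once $j_0$ is large enough.

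### 3.3. The rates of MAP-synthesis

**Theorem 4** (undecimated wavelets: upper bound). *Let $\lambda=3\sigma\sqrt{\log N}$ and $1/2<s\le M$. Then*

$$\sup_{f\in\mathcal H^s}\mathbb E\|X_S(\lambda)-X\|^2\le N^{-\rho(\min\{s,\,s_M,\,5/2\})+o(1)}.$$

*For constant $f$, the risk is at most $N^{-\rho(s_M)+o(1)}$.*

**Theorem 5** (undecimated wavelets: saturation). *Let $f$ be a plateau signal and $\delta>0$. With probability tending to one,*

$$\inf_{\lambda\ge0}\|X_S(\lambda)-X\|^2\ge N^{-\rho(s_M^+)-\delta}.$$

*If $j_0\ge1$ and $f$ is a non-zero constant, $s_M^+$ can be replaced by $s_M$.*

The infimum allows $\lambda$ to depend on both the signal and the noise.

For comparison, $f\in\mathcal H^s$ with $s\le M$ has $|\langle f,d_{l,t}\rangle|\le C2^{-l(s+1/2)}$. For $s>1/2$, theorem 1 therefore bounds the risk of MAP-analysis, and of a single basis, by $C(\log N/N)^{\rho(s)}$. For a constant it gives $C\log N/N$. The minimax risk over $\mathcal H^s$ is of order $N^{-\rho(s)}$ [16], and the discretization error $\|f-P_Jf\|^2=O(N^{-2s})$ is negligible. Combining these facts gives the following.

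**Corollary 1** (the analysis–synthesis gap).

*(a) If $M\ge2$, then on every plateau signal the risk of oracle-tuned MAP-synthesis exceeds that of MAP-analysis, and that of a single basis, by a positive power of $N$.*

*(b) If $j_0\ge1$ or $M\le4$, MAP-synthesis misses the minimax rate on $\mathcal H^s$ by a power of $N$ whenever $s_M^+<s\le M$.*

*(c) If $M\le3$, then for every $j_0$ and $1/2<s\le M$,*

$$\inf_\lambda\sup_{f\in\mathcal H^s}\mathbb E\|X_S(\lambda)-X\|^2=N^{-\rho(\min\{s,s_M\})+o(1)}.$$

### 3.4. Competitors for the residual

The norm dual to $F_S$ is $\|u\|_*=\max_{l,t}|\langle u,d_{l,t}\rangle|$. By (2), $\|r\|_*\le\lambda$, with equality unless the estimate is zero. Also $\langle X+h,v-r\rangle\le0$ whenever $\|v\|_*\le\lambda$. Since $v-r=h+(v-\sigma g)$, we obtain

$$\|h\|^2+\langle X,v-r\rangle\le\|h\|\,\|v-\sigma g\|\qquad\text{whenever }\|v\|_*\le\lambda.\tag{7}$$

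Both theorems come from choosing $v$ close to the noise. We make room for the noise by averaging a dual vector over shifts.

For $1\le i\le J$, let $K_i$ be the autocorrelation of the uniform probability density on $N2^{-i}$ consecutive grid points. Let $A_i$ be convolution with $K_i$. Call $X$ *$\beta$-regular* if, uniformly in $N$:

- its level-$l$ coefficients in $U_1$ have $\ell^1$ norm at most $C2^{-l\beta}$, for all $l$;
- $F_S(X-A_iX)\le C2^{-i\beta}$, for all $i$.

**Claim 3.** *Constants are $\beta$-regular for every $\beta>0$. If $f\in\mathcal H^s$ and $1/2<s\le M$, then $P_Jf$ is $\beta$-regular for $0<\beta<\min\{s-1/2,2\}$, uniformly in $f$.*

**Claim 4** (room for the noise). *Let $0<\beta<s_M-1/2$, let $X$ be $\beta$-regular, and let $j_0\le m<J$. There are numbers $\theta_l\in(0,1]$ and an orthogonal projection $Q$ onto a set of frequencies such that, with*

$$\mathcal C=\{w:\ |\langle w,d_{l,t}\rangle|\le\theta_l\ \text{ for all }l,t\},$$

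*the following hold.*

*(a) For each $u$ with $\|u\|_*\le1$ there is $u'$ with $\|u'\|\le C2^{m/2}$ and $|\langle X,u-u'\rangle|\le CJ2^{-m\beta}$, such that $\|u'+w\|_*\le1$ for all $w\in\mathcal C$.*

*(b) $|\langle X,w\rangle|\le CJ2^{-m\beta}$ for all $w\in\mathcal C$.*

*(c) $\operatorname{rank}(I-Q)\le CJ^22^m$, and $\|Qd_{l,t}\|\le(1+o(1))\theta_l$ uniformly in $l,t$.*

Both proofs are given in appendix C.

Put $\kappa=3\sqrt{\log N}$. There are at most $N(J+1)$ atoms. By (c) and Gaussian tail bounds, with probability $1-O(N^{-2})$,

$$\|g\|_*\le\kappa,\qquad Qg\in\kappa\mathcal C,\qquad\|(I-Q)g\|\le CJ2^{m/2}.\tag{8}$$

**Proof of theorem 4.** Take $\beta<\min\{s,s_M,5/2\}-1/2$, or any $\beta<s_M-1/2$ if $f$ is constant. Apply claim 4 to $u=r/\lambda$, and set $v=\lambda u'+\sigma Qg$. On the event (8),

$$\|v\|_*\le\lambda,\qquad\|v-\sigma g\|\le C\sigma J2^{m/2},\qquad|\langle X,v-r\rangle|\le C\sigma J^{3/2}2^{-m\beta}.$$

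So (7) gives $\|h\|^2\le CJ^2(\sigma^22^m+\sigma2^{-m\beta})$. The choice $2^m\asymp N^{1/(2\beta+2)}$ yields

$$\|h\|^2\le CJ^2N^{-\rho(\beta+1/2)}.$$

We always have $\|h\|\le\|X\|+\|Y\|$, and this bound has a bounded fourth moment. The complement of (8) therefore contributes $O(1/N)$ to the risk. Now let $\beta$ approach its upper limit. □

### 3.5. Proof of the saturation theorem

The guiding idea, that local Gaussian widths govern least squares over convex sets, is that of [17]. We show that the correlations $\langle r,d_t\rangle$ must be nearly constant on the support of $\mu$. The correlations of the noise are rough, so the error has to absorb their roughness.

**Parameters.** Choose $0<\beta<\min\{s_M-1/2,2\}$, or any $0<\beta<s_M-1/2$ if $f$ is constant. By symmetry a constant may be taken positive. Then $X$ is $\beta$-regular. Choose $s>s_M$, put $\beta'=s-1/2>\beta$, and fix $0<\eta<\eta'$ with

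$$\eta'\,(1+2\beta'+\beta'/\beta)<1.\tag{9}$$

We prove that, with probability tending to one,

$$\|h\|\ge\varepsilon:=\sigma N^{\eta/2}\quad\text{for all }\lambda.$$

This suffices, because (9) allows $\eta$ to approach $1/(2s_M^++1)$, or $1/(2s_M+1)$ for a constant.

We use claim 4 with $2^m\asymp N^{\eta'\beta'/\beta}$, and put $\kappa_0=\sqrt{2(1-\eta')\log N}$. None of the random events below depends on $\lambda$.

**Step 1: small $\lambda$.** This is the noise barrier of [18]. If $\lambda\le\sigma\kappa_0$, the coordinates of $r$ in $U_1$ are at most $\sigma\kappa_0$ in modulus. With probability tending to one, $N^{\eta'-o(1)}$ coordinates of $g$ exceed $\kappa_0+1$. Hence

$$\|h\|^2=\|\sigma g-r\|^2\ge\sigma^2N^{\eta'-o(1)}>\varepsilon^2.$$

From now on, suppose that $\lambda>\sigma\kappa_0$ and $\|h\|<\varepsilon$. Since $\|X\|\to\|f\|>0$, the estimate is non-zero. Thus

$$\lambda=\|r\|_*\le\sigma\kappa+\varepsilon\le2\varepsilon.$$

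Define the slack

$$\Delta=\operatorname{av}_t\ \mu(t)\big(\lambda-\langle r,d_t\rangle\big).$$

Each term of this average is non-negative. We derive incompatible upper and lower bounds on $\Delta$.

**Step 2: the slack is small.** Put $u=P_Ju_0+\Pi r/\lambda$. Then $\|u\|_*\le1$. For $j_0=0$ this is claim 2. For $j_0\ge1$, note that $\Pi r$ is an average of shifts of $r$, minus a constant. It is therefore feasible on the wavelet atoms, and it is orthogonal to the scaling atoms.

Let $\Phi$ be the autocorrelation of $\varphi$. For any $d\in V_J$,

$$P_J(d*\mu)=\operatorname{av}_t\mu_N(t)d_t,\qquad\mu_N=\mu*N\Phi(N\cdot).$$

This is immediate for $d=\varphi_J$, and follows in general by shifts and linearity. As $\Phi$ has compact support and integral one, $\|\mu_N-\mu\|_\infty=O(1/N)$. Hence

$$X=\operatorname{av}_t\mu(t)d_t+P_Jf_0+E,\qquad F_S(E)=O(1/N).$$

We have $\langle u,d_t\rangle=1$ on the support of $\mu$, and $P_Jf_0$ is orthogonal to $\lambda u-r$. Therefore

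$$\langle X,\lambda u-r\rangle=\Delta+O(\lambda/N).\tag{10}$$

We next construct $v$ with

$$\|v\|_*\le\lambda,\qquad\|v-\sigma g\|\le\sigma2^{m/2}N^{o(1)},\qquad|\langle X,v-\lambda u\rangle|\le\sigma2^{-m\beta}N^{o(1)}.\tag{11}$$

*Case $\lambda\le2\sigma\kappa$.* By claim 4(c), each constraint in the event $Qg\in\kappa_0\mathcal C$ fails with probability at most $N^{\eta'-1+o(1)}$. Šidák's inequality [19] states that the Gaussian measure of an intersection of centred slabs is at least the product of their measures. So the set $\mathcal Z=\{z:Qz\in\kappa_0\mathcal C\}$ has Gaussian measure at least $\exp(-N^{\eta'+o(1)})$.

Gaussian concentration then gives $\operatorname{dist}(g,\mathcal Z)\le N^{\eta'/2+o(1)}$ with probability tending to one. Together with (8), this yields $w\in\kappa_0\mathcal C$ with $\|w-g\|\le2^{m/2}N^{o(1)}$. By claim 4, $v=\lambda u'+\sigma w$ satisfies (11).

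*Case $\lambda>2\sigma\kappa$.* The projections $\Pi$ and $Q$ commute. As in (8), $Q\Pi g\in\kappa\mathcal C$ with probability tending to one. Put $\alpha=2\sigma\kappa/\lambda$ and

$$w=Q\big(g-(1-\alpha)\Pi g\big)\in2\kappa\mathcal C,\qquad v=(1-\alpha)\lambda u+\alpha\lambda u'+\sigma w.$$

Claim 4 gives the first and third parts of (11). The second follows from $\lambda,\|h\|\le2\varepsilon\le C\sigma2^{m/2}$ and the identity

$$v-\sigma g=(1-\alpha)(\lambda P_Ju_0-\Pi h)+2\sigma\kappa u'-\sigma(I-Q)\big(g-(1-\alpha)\Pi g\big).$$

In both cases, (7), (10) and (11) give

$$\Delta/\sigma\le N^{o(1)}\big(\varepsilon2^{m/2}+2^{-m\beta}\big).$$

The two terms have exponents $(\eta-1+\eta'\beta'/\beta)/2$ and $-\eta'\beta'$. By (9), both are smaller than $-\eta\beta'$. So for some $c>0$,

$$\Delta\le\sigma N^{-\eta\beta'-c}.\tag{12}$$

**Step 3: the slack is large.** By (4) and (5), for either face,

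$$|\hat d(k)|\le CW(2\pi k/b)\ \text{ for all }k,\qquad|\hat d(k)|\ge cW(2\pi k/b)\ \text{ for }b\nmid k.\tag{13}$$

Let $n=\lceil N^\eta\log N\rceil$. Take $2n$ integers $k'$ from claim 1(b), keep the largest $n$, and let $S$ consist of the frequencies $\pm(bk'+1)$. These satisfy

$$n\le|k|\le Cn^s<N/2,\qquad|\hat d(k)|\ge cn^{-s}.$$

Here the upper bound on $|k|$ uses claim 1(a) and $2\eta s<1$.

Define a real function $\nu$ on $\mathbb G$ by $\hat\nu=\hat g/\hat d$ on $S$, and $\hat\nu=0$ elsewhere. Each $\nu(t)$ is Gaussian with variance at most $Cn^{2s+1}$. So with probability tending to one,

$$\|\nu\|_\infty\le Cn^{s+1/2}\sqrt{\log N}.$$

Define a linear operator by $Hg=\operatorname{av}_t\mu(t)\nu(t)d_t$. In the Fourier basis its entries are

$$H_{k,k'}=\hat d(k)\,\hat\mu(k-k')/\hat d(k')\qquad(k'\in S),$$

and zero for $k'\notin S$. The discrete coefficients $\hat\mu$ decay faster than any power, uniformly in $N$. By (13) and claim 1(a), $|\hat d(k)/\hat d(k')|$ grows at most polynomially in the cyclic distance between $k$ and $k'$. Hence $\|H\|\le C$. Moreover, $H$ has rank at most $2n$ and trace $2n\operatorname{av}\mu\ge cn$.

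Thus $\langle g,Hg\rangle$ has mean at least $cn$ and variance $O(n)$. With probability tending to one, $\langle g,Hg\rangle\ge cn$ and $\|Hg\|\le C\sqrt n$. Since $\varepsilon=o(\sigma\sqrt n)$,

$$\langle r,Hg\rangle=\sigma\langle g,Hg\rangle-\langle h,Hg\rangle\ge c\sigma n.$$

All frequencies of $\nu$ are at least $n$ in modulus, so $|\operatorname{av}\mu\nu|\le N^{-2}\|\nu\|_\infty$. Because the terms of $\Delta$ are non-negative,

$$\|\nu\|_\infty\Delta\ge\operatorname{av}_t\mu(t)\nu(t)\big(\langle r,d_t\rangle-\lambda\big)\ge c\sigma n-\lambda N^{-2}\|\nu\|_\infty.$$

It follows that

$$\Delta\ge\frac{c\,\sigma n^{-\beta'}}{\sqrt{\log N}}-N^{-2}=\sigma N^{-\eta\beta'-o(1)}.$$

This contradicts (12), and proves theorem 5. □

## 4. Conclusions: redundancy revisited

Redundancy acts on the two priors in different ways. MAP-analysis averages the penalties of the bases, and so inherits their guarantees. MAP-synthesis takes the convex hull of their atoms, which creates faces that no single basis has. Noise along such a face is not penalized. At low noise the resulting error is governed by the dimension of the face. At a fixed noise level per sample it is governed by the Fourier decay of the atom whose shifts span the face.

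These results do not say that MAP-analysis is better on every signal; the synthetic experiments of [1] show the opposite on sparse combinations of atoms. Nor do they measure how much of the gap on natural images is due to this mechanism.

Two questions remain open. For $M\ge4$ we have not shown that our upper and lower bounds on the smoothest classes match. For $j_0=0$ and $M\ge5$ we have no saturation result, because the proof of claim 2 requires a rough wavelet.

## Appendix A. The exponent $s_M$

**Proof of claim 1.** (a) The function $\log p$ is smooth, periodic and zero at the origin. Therefore

$$|\log G(\xi+\eta)-\log G(\xi)|\le C\sum_{i\ge1}\min\{1,2^{-i}|\eta|\}\le C+C\log(1+|\eta|),$$

which gives the second inequality. The first follows from $p^2\le P(1)=\binom{2M-1}{M-1}\le4^{M-1}$. Since $W$ varies by a bounded factor on intervals of length $2\pi$, (5) shows that $W$ and $\hat\varphi$ belong to the same spaces $L^q$.

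(b) For $0\le k<2^j$, put

$$w_j(k)=c_02^{-jM}\prod_{i=1}^jp(2\pi k2^{-i}).$$

For small enough $c_0$, periodicity and the Lipschitz bound on $\log p$ give

$$w_{j+j'}(k+2^jk')\ge w_j(k)\,w_{j'}(k').$$

Also $W(2\pi k)\ge c\,w_j(k)$, and the two are comparable when $k\ge2^{j-1}$.

Take $1/s<q<1/s_M$. There are arbitrarily small $T$ for which more than $T^{-q}$ positive integers satisfy $W(2\pi k)\ge T$; otherwise $W$ would lie in $L^{q'}$ for all $q'>q$. By (a), these integers are at most $C/T$. For small such $T$, some dyadic block $[2^{j-1},2^j)$ therefore contains a set $\mathcal K$ with

$$w_j\ge T_0:=cT\ \text{ on }\mathcal K,\qquad T_0<1,\qquad|\mathcal K|\ge T_0^{-1/s}.$$

Fix this set. At least $T_0^{-i/s}$ integers have $i$ digits in base $2^j$, all taken from $\mathcal K$. Each satisfies $W(2\pi k)\ge cT_0^i$. Choose the least $i\ge1$ with $T_0^{-i/s}\ge n$.

(c) Part (a) gives $s_M\ge1$. Let $\ell$ be the mean of $\log_2p$. By Jensen's inequality, the mean of $G^q$ on $[2\pi2^j,2\pi2^{j+1}]$ is at least $2^{jq\ell}$. Hence

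$$s_M\le M-\ell.$$

Since $P(y)\ge(1+y)^{M-1}$, we have $\ell\ge(M-1)\log_2\frac{1+\sqrt2}2\ge(M-1)/4$. This gives the first upper bound.

The number $M-\ell$ is also the mean of $-\log_2|m_0|$. For $y\le1/2$, termwise comparison in the identity $(1-y)^MP(y)+y^MP(1-y)=1$ gives $|m_0|^2\ge1/2$. For $y>1/2$, the top term of $P$ gives $|m_0|^2\ge\sin^{2M}\theta/(8M)$. Averaging gives the second upper bound.

For $M=2$ we have $p^2=2-\cos\theta$, so $\ell=\frac12\log_2\frac{2+\sqrt3}2>0.44$. The mean of $\prod_{i<j}(2-\cos2^i\theta)$ is $2^j$. Hölder's inequality then gives $W\in L^q$ for $q>2/3$, so $s_2\ge3/2$.

(d) Along $\xi=2^j\cdot2\pi/3$, we have $W(\xi)\ge c2^{-jM}P(3/4)^{j/2}$. For $M=1,2,3,4$, the values of $P(3/4)$ are $1$, $2.5$, $6.625$ and $18.0625$. Each is at least $4^{M-2}$. □

## Appendix B. A face spanned by wavelets

**Proof of claim 2.** In this appendix, Fourier coefficients are taken on $\mathbb T$. For $d=\psi_0$, they vanish at even $k$ and have modulus $|\hat\varphi(\pi k)|\ge c|k|^{-M}$ at odd $k$. In particular $d_{t+1/2}=-d_t$. By claim 1(a) and (d),

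$$\sum_kk^4|\hat d(k)|^2=\infty.\tag{14}$$

Let $I=[-1/8,1/8]$ and write $v_u(t)=\langle u,d_t\rangle$. Given a smooth $v$, multiply it by a fixed cutoff that equals $1$ on $I$ and is supported in $(-1/4,1/4)$. Extend the product so that it changes sign under a shift by $1/2$, and divide its Fourier coefficients by $\overline{\hat d(k)}$. This defines a linear map $L$ with

$$v_{Lv}=v\ \text{ on }I,\qquad\|Lv\|\le C\|v\|_{C^M}.$$

Consider the convex cone

$$\mathcal K=\{u\in L^2:\ v_u\le0\text{ on }I,\ \ v_u=0\text{ near }0\}.$$

We show that $d-L1$ lies in its closure. By separation, it suffices to take $z$ with $\langle z,u\rangle\le0$ on $\mathcal K$, and prove that $\langle z,d\rangle\le\langle z,L1\rangle$.

Such a $z$ annihilates every $u$ with $v_u=0$ on $I$. The formula $\nu(v)=\langle z,Lv\rangle$ defines a distribution of finite order supported in $I$. Away from $0$ it is a positive measure $\nu_+$. For a trigonometric polynomial $u$, we have $\langle z,u\rangle=\nu(v_u)$. Hence $\hat z(k)=\hat d(k)\,\nu(e^{-2\pi ik\,\cdot})$. Writing $\chi(\xi)=\nu(\cos(\xi\,\cdot))$, we obtain

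$$\sum_k|\hat d(k)|^2\chi(2\pi k)^2<\infty,\qquad\langle z,d-L1\rangle=\sum_k|\hat d(k)|^2\big(\chi(2\pi k)-\chi(0)\big).\tag{15}$$

We now use a representation of Lévy–Khintchine type. Since $\nu$ has finite order, there is a least $j\ge1$ with $\int t^{2j}\,d\nu_+<\infty$. A distribution supported at $0$ is a finite combination of derivatives there. So $\chi=\chi_0+\chi_1$, where $\chi_1$ is an even polynomial and

$$\chi_0(\xi)=\int\Big(\cos t\xi-\sum_{i<j}\frac{(-1)^i(t\xi)^{2i}}{(2i)!}\Big)d\nu_+(t).$$

Dominated convergence gives $\chi_0(\xi)=o(\xi^{2j})$. The integrand has constant sign. If $j\ge2$, Fatou's lemma and the minimality of $j$ therefore give $|\chi_0(\xi)|/\xi^{2j-2}\to\infty$.

It follows that $|\chi(\xi)|\ge c\xi^2$ for large $\xi$, unless $j=1$ and $\chi_1$ is constant. This growth is excluded by (14) and (15). Thus

$$\chi(\xi)-\chi(0)=\int(\cos t\xi-1)\,d\nu_+\le0,$$

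and (15) gives $\langle z,d-L1\rangle\le0$, as required.

We can therefore choose $u_0\in L1+\mathcal K$ arbitrarily close to $d$. It has $v_{u_0}=1$ near $0$ and $v_{u_0}\le1$ on $I$. It remains to see that $d$ satisfies all the other constraints with a uniform margin.

At level $0$, we have $|v_d(t)|<1$ for $t\notin\frac12\mathbb Z$, since $\hat d(1)\ne0$. The constraints on $I+1/2$ repeat those on $I$. An atom at a level $l\ge1$ is orthogonal to its shift by $1/2$, so it differs from $\pm d$. Its correlation with $d$ is continuous in $t$ and is $O(2^{-l/2})$. The constant atom is orthogonal to $d$. Compactness now gives the margin. □

## Appendix C. Averaging over shifts

We use the bound

$$F_S(x)\le F_A(x)\le\sum_l2^{l+1}\operatorname{av}_t|\langle x,d_{l,t}\rangle|.\tag{16}$$

**Proof of claim 3.** Constants have no wavelet coefficients and are fixed by $A_i$. For $f\in\mathcal H^s$, the coefficient bound $C2^{-l(s+1/2)}$ gives the first condition.

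For the second, put $q=\min\{s,2\}$. Since $K_i$ is even, $f-A_if$ is an average of multiples of second differences with steps at most $2^{-i}$. It has norm $O(2^{-iq})$ in the Hölder space of order $s-q$, read as the supremum norm when $s=q$. Using this at levels $l\le i$, and the original coefficient bound at the other levels, (16) gives

$$F_S(X-A_iX)\le C\sum_{l\le i}2^{-iq}2^{l(1/2-s+q)}+C\sum_{l>i}2^{-l(s-1/2)}\le C(1+i)\,2^{-i\min\{s-1/2,\,2\}}.\qquad\square$$

**Proof of claim 4.** Norms on $\mathbb G$ refer to the uniform probability measure. Let $\partial$ be $N$ times the first difference. A level-$l$ wavelet has mean zero, $L^1$ norm $O(2^{-l/2})$, and support in an arc of length $O(2^{-l})$. Hence

$$\operatorname{av}_t|\langle x,d_{l,t}\rangle|\le C2^{-l/2}\min\{\|x\|_1,\ 2^{-l}\|\partial x\|_1\},$$

and the same bound holds for $\|x*d_l\|_1$. Summing in (16) gives

$$F_S(x)\le C\big(2^{i/2}\|x\|_1+2^{-i/2}\|\partial x\|_1\big).$$

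The kernel satisfies $\|\partial^jK_i\|_1\le C2^{ij}$ for $j=0,1,2$. For wavelet levels $l$, we conclude that

$$F_S(K_i)\le C2^{i/2},\qquad F_S(A_id_l)\le C2^{3(i-l)/2}.$$

Take a large fixed integer $i_0$. Put $B_j=A_{j-i_0}$ if $j-i_0\ge\max\{j_0,1\}$, and $B_j=0$ otherwise. Averaging over shifts does not increase $\|\cdot\|_*$. So for $\|u\|_*\le1$,

$$\|B_ju\|_*\le1,\qquad\|B_ju\|\le C2^{j/2},\qquad|\langle B_ju,d_{l,t}\rangle|\le2^{j-l-1}\quad(l\ge j).\tag{17}$$

Regularity gives $F_S(X-B_jX)\le C2^{-j\beta}$.

Define

$$\theta_l=c_\beta2^{(l-m)\beta}\quad(l<m),\qquad\theta_l=1-2^{m-l-1}\quad(l\ge m),$$

where $c_\beta$ is small enough that $\sum_{l<m}2\theta_l\le1$.

(a) Take the convex combination

$$u'=\sum_{j<m}2\theta_jB_ju+\Big(1-\sum_{j<m}2\theta_j\Big)B_mu.$$

At a level $l<m$, the vector $B_lu$ has correlations at most $1/2$, and the others at most $1$. At a level $l\ge m$, all of them have correlations at most $2^{m-l-1}$. In both cases $|\langle u',d_{l,t}\rangle|\le1-\theta_l$, so $\|u'+w\|_*\le1$ for $w\in\mathcal C$. The norm bound follows from (17). Finally,

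$$|\langle X,u-u'\rangle|\le C\sum_{j<m}\theta_j2^{-j\beta}+C2^{-m\beta}\le CJ2^{-m\beta}.$$

(b) Expanding $X$ in $U_1$ gives $|\langle X,w\rangle|\le C\sum_l2^{-l\beta}\theta_l\le CJ2^{-m\beta}$.

(c) Put $q=1/(\beta+1/2)<2$ and $a_{l,k}=2^{-l\beta}|\hat d_l(k)|$. Since $|\hat\psi(\xi)|\le|\hat\varphi(\xi/2)|$, formula (4) gives

$$a_{l,k}\le C2^{-l/q}W(\pi k2^{-l}).$$

By claim 1(a), $\sum_ka_{l,k}^q\le C\int W^q\le C$ at every level.

Set $n=J2^m$. Let $Q$ remove the frequencies at which $a_{l,k}>n^{-1/q}$ for some $l$. There are at most $CJn$ of them. On the remaining frequencies, $\sum_ka_{l,k}^2\le Cn^{-(2-q)/q}=Cn^{-2\beta}$. Hence

$$\|Qd_{l,t}\|\le\min\{1,\ C(2^l/n)^\beta\}.$$

If $2^l\le2^m\sqrt J$, this is at most $CJ^{-\beta/2}\theta_l$. Otherwise $\theta_l\ge1-J^{-1/2}$. In both cases it is at most $(1+o(1))\theta_l$. □
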